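# Parallel Approximation of Max Sat and Max $k$CSP without Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Trevisan obtained NC approximation algorithms for weighted Max Sat (ratio $3/4-\epsilon$), Boolean Max $k$CSP with fixed $k$ (ratio $2^{1-k}-\epsilon$) and Max Directed Cut (ratio $1/2-\epsilon$). He translated linear programming relaxations into positive linear programs and solved these with the algorithm of Luby and Nisan. We give a short, self-contained proof of these results that uses no linear program. Every literal holds a number, and in each of $\mathrm{poly}(1/\epsilon)$ rounds every variable rescales the number of its more useful literal. The final numbers give the probabilities of a good random assignment. After derandomization the algorithms use a linear number of processors, and they also yield Trevisan's sequential bounds. Separately, we reprove his auxiliary theorem on linear programs in $(\gamma,k)$-form, assuming that every constraint other than the variable bounds contains an objective variable. This assumption cannot be dropped unless P = NC.

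## 1 Introduction

A common way to approximate a constraint satisfaction problem is to solve a relaxation and round the solution at random. In parallel computation the first step is an obstacle, because linear programming is P-complete. Trevisan [Tre96] got around it for Max Sat and Max $k$CSP. He reduced their relaxations to positive linear programs, which Luby and Nisan [LN93] had shown how to approximate in NC. A complete proof along these lines comprises the reduction, the analysis of the Luby–Nisan algorithm, a rounding theorem for each problem, and a derandomization.

We replace all but the last of these by one greedy iteration, which is compared directly with an optimum assignment. The comparison rests on a trivial fact: the better of the two literals of a variable is at least as good as the one that the optimum makes true.

**The Max Sat problem.** Given $m$ weighted disjunctions over $n$ Boolean variables, we want an assignment that maximizes the satisfied weight. Theorem 4 achieves ratio $3/4-\epsilon$ deterministically, in $\mathrm{poly}(1/\epsilon,\log m)$ time with $O(m+n)$ processors. This one algorithm gives all three parts (randomized, deterministic and sequential) of [Tre96, Theorem 8]. The deterministic algorithm there uses $O((m+n)n^5)$ processors.

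**The Max $k$CSP problem.** Here a constraint is any Boolean function of at most $k$ Boolean variables, and $k$ is fixed. Theorem 6 achieves ratio $2^{1-k}-\epsilon$ within the same parallel bounds, and ratio exactly $2^{1-k}$ in polynomial time. This gives [Tre96, Theorem 12 and Corollary 13].

**The Max Directed Cut problem.** The case $k=2$ gives ratio $1/2-\epsilon$ for directed cuts, and with it both parts of [Tre96, Corollary 14].

**Programs in $(\gamma,k)$-form.** None of these proofs needs the preparatory result [Tre96, Theorem 5], but we treat it for completeness. Theorem 9 proves it under the extra assumption stated in the abstract, which holds for both relaxations in [Tre96]. Without that assumption the statement would imply P = NC (Remark 10).

**Related results.** The closest earlier work for Max Sat is by Feldman, Naor and Schwartz [FNS11]. They obtain ratio $3/4$, even for submodular objectives, by running a variant of the continuous greedy algorithm [CCPV11] beyond time 1. Lemma 3 is a discrete, parallel form of their idea, and its probabilities are akin to the rounding function $1-4^{-t}$ of Goemans and Williamson [GW94]. Lemma 5 can be read as continuous greedy applied to geometric means. We have not found this argument for Max $k$CSP in the literature.

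There is another route that avoids linear programming. Sequential randomized greedy algorithms achieve $3/4$ for Max Sat and $1/2$ for directed cuts [PS11, BFNS12, PWZ13]. Kawarabayashi and Schwartzman [KS18] turn them into randomized distributed algorithms for Max 2Sat and Max Directed Cut; see also [CFK18, ENV18]. These analyses balance two gains at each step and follow a changing hybrid of the optimum with the current solution. Ours keeps the optimum fixed, and it covers conjunctions of every fixed length. Better sequential ratios are known through semidefinite programming, e.g. [CMM09].

The separate treatment of long clauses and the reduction from constraints to conjunctions come from [Tre96]. Lemma 1 is a known technique, combining defective coloring with conditional expectations [KS18, GG25], and we choose the coloring digit by digit in the manner of Luby [Lub93]. Theorem 9 uses the standard multiplicative weights method [PST95]. All of these are proved below. The journal version of [Tre96] has an erratum [Tre00]. We do not use it, and we have not checked whether it concerns the point made in Remark 10.

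### Organization of the paper

Section 2 contains conventions and the derandomization lemma, and Section 3 defines the iteration. Sections 4 and 5 apply it to Max Sat and Max $k$CSP. Section 6, which is independent of these, deals with linear programs.

## 2 Preliminaries

The *measure* of an assignment is the weight of the constraints it satisfies. We write $\mathsf{opt}$ for the maximum measure and $W$ for the total weight. Weights are non-negative integers, and an arithmetic operation on numbers as long as a weight or an index counts as one step. A clause is a non-empty list of distinct literals, with direct access to its entries.

When all constraints have bounded length, we give a default value to the variables that do not occur and renumber the others, so that $n=O(m)$. Sums of $O(m)$ numbers, grouped by literal or by any other key, take $\mathrm{poly}(\log m)$ time on $O(m)$ processors, by sorting and prefix sums.

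**Lemma 1 (Derandomization)** *Fix $k$. Suppose we are given an integer $r\ge1$, constraints on at most $k$ variables each, and a distribution that sets the variables independently and has expected measure $E$. Suppose its probabilities have a common denominator of $\mathrm{poly}(r)$ bits. Then an assignment of measure at least $E-\binom k2W/r$ can be found deterministically in $\mathrm{poly}(r,\log m)$ time with $O(m+n)$ processors.*

PROOF: Give each pair of variables the total weight of the constraints that contain both. The pairs weigh at most $\binom k2W$ altogether. Color the variable whose index has binary digits $i_0,i_1,\dots$ with
$$\sum_b \sigma_b\, i_b \bmod r,$$
choosing $\sigma_0,\sigma_1,\ldots\in\{0,\dots,r-1\}$ in this order. Consider the pairs whose highest differing digit is $b$. Once $\sigma_0,\dots,\sigma_{b-1}$ are fixed, each such pair is monochromatic for exactly one value of $\sigma_b$, whatever the later choices are. So we can choose $\sigma_b$ to make at most a $1/r$ fraction of their weight monochromatic.

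Delete the constraints that contain a monochromatic pair. This lowers the expected measure by at most $\binom k2W/r$. Now go through the $r$ colors, giving each variable of the current color the value that maximizes the conditional expected weight of its own constraints. These variables share no constraint, so they can be fixed simultaneously without lowering the expectation. □

## 3 Greedy Rounds

Let $C_1,\dots,C_m$ be disjunctions or conjunctions, regarded as sets of literals, with weights $w_1,\dots,w_m$. Every literal $\ell$ holds a number $q_\ell$, initially $1$. Put
$$u_j=\prod_{\ell\in C_j}q_\ell,\qquad U=\sum_j w_ju_j,\qquad L_\ell=\sum_{j:\,\ell\in C_j}w_ju_j .$$

**Definition 2 (Round)** *In a round with scores $s_\ell$ and factors $f_\ell$, every variable* selects *the one of its two literals that has the larger score, breaking ties arbitrarily. Then $q_\ell$ is multiplied by $f_\ell$ for all selected literals $\ell$ at once.*

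Fix an optimum assignment $\tau$, regarded as the set of literals it makes true. Let $S$ be the set of indices of the clauses it satisfies. Since $\tau$ contains one literal of each variable, in every round
$$\sum_{\ell\text{ selected}}s_\ell\ \ge\ \sum_{\ell\in\tau}s_\ell . \tag{1}$$

We shall run $\mathrm{poly}(r)$ rounds on clauses of bounded length. Each $q_\ell$, and each final probability, will be a rational of $\mathrm{poly}(r)$ bits that depends only on how often the literal has been selected. These numbers therefore have a common denominator of $\mathrm{poly}(r)$ bits, as Lemma 1 requires. The rounds can be carried out exactly in $\mathrm{poly}(r,\log m)$ time with $O(m+n)$ processors.

## 4 The Max Sat problem

For disjunctions, $q_\ell$ will bound the probability that $\ell$ is false, so we drive $U$ down.

**Lemma 3 (Short disjunctions)** *Let $r\ge 2$, and suppose every clause has at most four literals. After $O(r)$ rounds we obtain an independent random assignment that has expected measure at least $(3/4-6/r)\,\mathsf{opt}$ and makes each literal false with probability at most $3/4$.*

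PROOF: Let $\delta=1/r$ and $\beta=1-\delta$, and let $T$ be the largest integer with $\beta^T\ge1/4$. Run $T$ rounds with scores $L_\ell$ and factor $\beta$.

If $a\le4$ literals of $C_j$ are selected in a round, then $u_j$ drops by $(1-\beta^a)u_j\ge a\delta\beta^3u_j$. By (1), $U$ therefore drops by at least $\delta\beta^3$ times
$$\sum_{\ell\text{ selected}}L_\ell\ \ge\ \sum_{\ell\in\tau}L_\ell\ \ge\ \sum_{j\in S}w_ju_j\ \ge\ U-(W-\mathsf{opt}).$$
The second inequality holds because every clause indexed by $S$ contains a literal of $\tau$, and the third because all $u_j\le1$. The quantity $U-(W-\mathsf{opt})$ starts at $\mathsf{opt}$, so it ends at no more than $(1-\delta\beta^3)^T\mathsf{opt}$.

The choice of $T$ gives $\beta^T=\beta^{T+1}+\delta\beta^T\le1/4+\delta$ and $\delta T\le\ln4$. Also $0\le(1-\delta\beta^3)-\beta\le3\delta^2$. Hence
$$(1-\delta\beta^3)^T\le\beta^T+3\delta^2T\le\tfrac14+6\delta,$$
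and at the end $W-U\ge(3/4-6\delta)\,\mathsf{opt}$.

At that point every variable $x$ has $q_xq_{\neg x}=\beta^T\ge1/4$. Thus $q_x+q_{\neg x}\ge1$, and both numbers lie in $[1/4,1]$. Make $x$ false with probability $\min\{q_x,3/4\}$. Then $\neg x$ is false with probability $\max\{1-q_x,1/4\}\le\min\{q_{\neg x},3/4\}$. So $C_j$ fails with probability at most $u_j$, and the expected measure is at least $W-U$. □

**Theorem 4 (Approximation for Max Sat)** *A deterministic algorithm, given a weighted Max Sat instance and a rational $\epsilon>0$, finds a $(3/4-\epsilon)$-approximate assignment in $\mathrm{poly}(1/\epsilon,\log m)$ time with $O(m+n)$ processors. A $(3/4-o(1))$-approximate assignment can be found sequentially in $\tilde O(m)$ time.*

PROOF: Assume $\epsilon<3/4$ and let $r=\lceil26/\epsilon\rceil$. Call a clause *long* if it has five or more literals, and cut every long clause down to its first five. Apply Lemma 3 to the other clauses, letting the variables of the long clauses take part too.

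A cut clause is satisfied with probability at least $1-(3/4)^5>3/4$. The original $\mathsf{opt}$ is at most the optimum of the short clauses plus the weight of the long ones. So the expected measure on the cut instance is at least $(3/4-6/r)\,\mathsf{opt}$.

Lemma 1 with $k=5$ loses at most $10W/r$. This is at most $20\,\mathsf{opt}/r$, because the all-true or the all-false assignment has measure at least $W/2$. Restoring the long clauses can only raise the measure.

For the sequential bound take $\epsilon=1/\log m$ and simulate the $O(m)$ processors that work on the cut instance. □

## 5 The Max $k$CSP problem

For conjunctions, the probability that $\ell$ is true will be proportional to $q_\ell$, so we drive $U$ up. We let $q_\ell$ grow like the $k$-th root of a counter, which makes $u_j$ behave like a geometric mean of counters.

**Lemma 5 (Conjunctions)** *Let $r\ge2$, and suppose every clause is a conjunction of $k$ literals on $k$ distinct variables. After $r^2$ rounds we obtain an independent random assignment of expected measure at least $2^{1-k}\frac r{r+4}\,\mathsf{opt}$.*

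PROOF: Let $t_\ell$ be $r$ plus the number of times $\ell$ has been selected so far. Run $r^2$ rounds with scores $L_\ell/t_\ell$ and factors $1+1/(kt_\ell)$. For $t\ge2$ we have
$$\frac{t+1}t\le\Big(1+\frac1{kt}\Big)^k\le e^{1/t}\le\frac t{t-1}.$$
Multiplying these bounds for $t=r,\dots,t_\ell-1$ shows that at all times
$$\frac{t_\ell}r\ \le\ q_\ell^k\ \le\ \frac{t_\ell-1}{r-1}. \tag{2}$$

Since $\prod(1+a_i)\ge1+\sum a_i$ for $a_i\ge0$, a round increases $U$ by at least
$$\frac1k\sum_{\ell\text{ selected}}\frac{L_\ell}{t_\ell}
\ \ge\ \sum_{j\in S}w_ju_j\cdot\frac1k\sum_{\ell\in C_j}\frac1{t_\ell}
\ \ge\ \sum_{j\in S}w_j\prod_{\ell\in C_j}\frac{q_\ell}{t_\ell^{1/k}}
\ \ge\ \frac{\mathsf{opt}}r .$$
The first inequality follows from (1), because $C_j\subseteq\tau$ for $j\in S$. The second is the inequality of arithmetic and geometric means, and the third is the lower bound in (2). So at the end $U\ge r\cdot\mathsf{opt}$.

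At that point every variable $x$ has $t_x+t_{\neg x}=r^2+2r$. Convexity and the upper bound in (2) give
$$(q_x+q_{\neg x})^k\le2^{k-1}(q_x^k+q_{\neg x}^k)\le2^{k-1}\,\frac{r^2+2r-2}{r-1}\le2^{k-1}(r+4).$$
Make each literal $\ell$ true with probability $q_\ell/(q_\ell+q_{\neg\ell})$. Then $C_j$ holds with probability at least $2^{1-k}u_j/(r+4)$, and the expected measure is at least $2^{1-k}U/(r+4)$. □

**Theorem 6 (Approximation for Max $k$CSP)** *Fix $k\ge1$. For weighted Boolean Max $k$CSP, deterministic algorithms find*

1. *a $(2^{1-k}-\epsilon)$-approximate assignment in $\mathrm{poly}(1/\epsilon,\log m)$ time with $O(m+n)$ processors, given a rational $\epsilon>0$ (so ratio $2^{1-k}-o(1)$ is achievable in NC);*
2. *a $2^{1-k}$-approximate assignment in polynomial time.*

PROOF: Regard each constraint as a function of exactly $k$ distinct variables, adding dummy ones if necessary. Replace it by one conjunction of the same weight for each of its satisfying assignments. Every assignment keeps its measure, and $m$ grows by a factor of at most $2^k$. From now on $m$ and $W$ refer to the conjunctions.

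A uniformly random assignment shows that $W\le2^k\mathsf{opt}$. Lemmas 5 and 1 thus give measure at least $\big(2^{1-k}-(4+k^22^k)/r\big)\mathsf{opt}$. Taking $r=O(1/\epsilon)$ proves Part 1, and $\epsilon=1/\log m$ gives the $o(1)$ version.

In Part 2 the case $k=1$ is solved exactly, one variable at a time, so let $k\ge2$. We use the familiar device of guessing a heavy piece of the optimum. By trying all $m$ possibilities, we may assume we know the heaviest conjunction satisfied by $\tau$. Its weight $w$ is at least $\mathsf{opt}/m$.

Set its literals true and substitute them into the other conjunctions. These now form a Max $k$CSP instance with optimum at least $\mathsf{opt}-w$, to which we apply Part 1 with $\epsilon=2^{1-k}/m$. The total measure is at least
$$w+2^{1-k}(1-1/m)(\mathsf{opt}-w)\ \ge\ w+2^{1-k}(\mathsf{opt}-2w)\ \ge\ 2^{1-k}\mathsf{opt}.\qquad\square$$

### 5.1 The Max Directed Cut problem

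Encode each edge $(a,b)$ by the constraint $x_a\wedge\neg x_b$. The measure of an assignment is then the weight of the edges going from true vertices to false ones, and Theorem 6 applies with $k=2$.

**Corollary 7 (Approximation for Max Directed Cut)** *In a weighted directed graph with $n$ vertices and $m$ edges, a $(1/2-\epsilon)$-approximate maximum directed cut can be found deterministically in $\mathrm{poly}(1/\epsilon,\log m)$ time with $O(m+n)$ processors.*

## 6 Linear Programs in $(\gamma,k)$-form

The approximation theorems are now proved. This section shows that the linear programs of [Tre96] can also be solved without positive linear programming.

**Definition 8 ([Tre96])** *Let $\gamma>0$. A program in $(\gamma,k)$-form maximizes $\mathbf c^T\mathbf z$ subject to the* rows *$A_1\mathbf z+A_2\mathbf x-A_3\mathbf x\le\mathbf b$, with all variables in $[0,1]$. Here $\mathbf b,\mathbf c\ge\mathbf 0$ and the $A_i$ are 0/1 matrices. Each row contains at most one $z$-variable, and the rows containing a given $z_j$ have at most $k$ ones in $A_2$ and $A_3$ altogether. The point with all coordinates $\gamma$ is feasible.*

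We take $\mathbf b$ and $\mathbf c$ to be given over a common denominator, and count arithmetic on them as we did for weights.

**Theorem 9** *Fix $\gamma$ and $k$. Given $0<\epsilon<1$ and a program of size $N$ in $(\gamma,k)$-form in which every row contains a $z$-variable, a feasible $(1-\epsilon)$-approximate solution can be found in $\mathrm{poly}(1/\epsilon,\log N)$ time with $O(N)$ processors.*

PROOF: Assume $\mathbf c\ne\mathbf 0$ and scale it to have sum 1, so that the optimum $Z$ lies in $[\gamma,1]$. Replace each $b_h$ by $\min\{b_h,k+1\}$, which does not change the feasible set. Let $\eta=\epsilon\gamma/3$. We try all multiples $v$ of $\eta$ in $[0,1]$ and keep the best feasible result, so we may assume $Z-\eta\le v\le Z$.

Write $\mathbf y=(\mathbf x,\mathbf z)$, write row $h$ as $g_h(\mathbf y)\le0$, and let $g_0(\mathbf y)=v-\mathbf c^T\mathbf z$. These $M$ affine functions are bounded in absolute value by $\rho=2k+1$ on the unit cube. They are all non-positive at an optimum solution.

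Let $\delta=\eta/(2\rho^2)$ and $T=\lceil2\ln M/(\delta\eta)\rceil$, and start with all $q_h=1$. In each of $T$ steps choose a 0/1 vector $\mathbf y$ minimizing $\sum_hq_hg_h(\mathbf y)$, which is done independently in each coordinate. Then multiply every $q_h$ by $1+\delta g_h(\mathbf y)$. The numbers involved occupy $\mathrm{poly}(T)$ words.

The minimum is never positive, so $\sum_hq_h\le M$ throughout. Let $\bar{\mathbf y}$ be the average of the chosen vectors. Since $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$, at the end
$$\ln M\ge\ln q_h\ge\delta T\,g_h(\bar{\mathbf y})-\delta^2\rho^2T .$$
Hence $g_h(\bar{\mathbf y})\le\eta$ for all $h$.

Every row contains a $z$-variable, so the point $\mathbf y^\circ=(\gamma\mathbf 1,\mathbf 0)$ has slack at least $\gamma$ in every row. Therefore $(1-\epsilon/3)\bar{\mathbf y}+(\epsilon/3)\mathbf y^\circ$ is feasible. Its value is at least $(1-\epsilon/3)(Z-2\eta)\ge(1-\epsilon)Z$. □

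**Remark 10** Definition 8 allows rows with no $z$-variable, and with such rows the conclusion of Theorem 9 would imply P = NC. Take a monotone circuit with fixed inputs in which every gate has two distinct predecessors. Evaluating such circuits is P-complete [Gol77]. Introduce a variable $x_g$ for each input or gate $g$, and two more variables $x_0$ and $z$. Maximize $z$ subject to:

- $x_g\le x_0$ for each false input $g$;
- $x_g\le x_a$ and $x_g\le x_b$ for each gate $g=a\wedge b$;
- $x_g+x_0\le x_a+x_b$ for each gate $g=a\vee b$;
- $z+x_0-x_{\rm out}\le1/2$.

This program is in $(1/2,2)$-form. If the output is true, then $x_0=0$ and the truth values of the gates allow $z=1$. If it is false, induction gives $x_g\le x_0$ for every false $g$, so $z\le1/2$. A feasible $2/3$-approximate solution distinguishes the two cases.

## 7 Conclusions

The ratios $3/4$ and $2^{1-k}$ come from two elementary inequalities: $q+q'\ge1$ whenever $qq'\ge1/4$, and $(q+q')^k\le2^{k-1}(q^k+q'^k)$. Greedy rounds reach the numbers to which these are applied, and the number of rounds does not depend on the size of the instance. We do not know whether an equally elementary parallel procedure can attain either ratio with no loss of $\epsilon$.
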